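# Robust PCA without Incoherence: Exact Recovery at the Planted Clique Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that robust principal component analysis does not need incoherence. Say that a matrix has *strength* $K$ if its rows contain $K$ disjoint bases of the row space and its columns contain $K$ disjoint bases of the column space. Suppose each entry is observed with probability $p$, and an adversary may overwrite a random fraction $\eta<1/2$ of the observations. We give a polynomial-time algorithm that exactly recovers every rational matrix of strength $K\ge C_\eta\big(\sqrt{n/p}+(\log n)/p\big)$, where $n$ is the number of rows plus the number of columns. Nothing is assumed about the singular values, the leverage scores or the corrupted values. With all entries observed, the condition is $K\ge C_\eta\sqrt n$, which is optimal up to the constant for $\eta\ge1/3$ under the planted clique conjecture. The algorithm alternates convex fits with a row and column rescaling that it learns from the corrupted data.

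## 1 Introduction

Two basic problems of low-rank recovery are low-rank matrix completion (LRMC), where entries are missing, and robust principal component analysis (RPCA), where entries are grossly wrong. Fan, Ding, Chen and Udell [1] found that factor group-sparse regularizers outperform the nuclear norm on both. They asked for the sample complexity of these problems under a tractable rank proxy sharper than the nuclear norm. We study the question behind theirs: which matrices can be recovered efficiently once we are free to leave the nuclear norm?

**RPCA with missing entries.** Let $M\in\mathbb R^{n_1\times n_2}$ have rank $r\geq1$, and put $n=n_1+n_2$. Each position belongs to the observed set $\Omega$ independently with probability $p$. Each observed position belongs to $\Gamma\subset\Omega$ independently with probability $\eta<1/2$. An adversary who knows $M$, $\Omega$ and $\Gamma$ changes the entries in $\Gamma$ arbitrarily, producing $M_e$. We see $\Omega$ and $\mathcal P_\Omega(M_e)$, and want $M$.

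**Nuclear norm and incoherence.** A square matrix is $\nu$-incoherent if its row and column leverage scores are at most $\nu r/n_1$. Without corruption, $O(\nu rn\log n)$ entries suffice for the nuclear norm [2, 3]. With a constant fraction of corruptions, the theorem of Candès, Li, Ma and Wright [4] and its extensions [5, 6] also require a joint incoherence condition. In terms of $\nu$ alone, the condition in [4] becomes $(\nu r)^2\log^2n\lesssim n$. Chen [7] showed that the planted clique problem obstructs a polynomial improvement. Results for arbitrary error locations [8, 9] also assume incoherence, and tolerate a fraction of at most order $1/(\nu r)$.

Incoherence is a property of the method and not of the problem. Multiplying rows and columns by nonzero numbers does not affect identifiability, but it can push leverage scores arbitrarily close to one.

**Recovery without incoherence.** Coherent matrices can be completed if the sampling follows their leverage scores [10]. Wang, Zhang and Zhang [11] proposed estimating a row weighting from uniform samples. The closest work is that of Kelner, Li, Liu, Sidford and Tian [12]. They complete 99% of the rows and columns of any low-rank matrix, and repair the rest under regularity or incoherence assumptions. Their noise is bounded in Frobenius norm. For regression with a *known* design, Diakonikolas, Park and Tzamos [13] handle our type of corruption by rescaling the design in the manner of Forster [14]. In RPCA the design is itself unknown.

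**Our methods and contributions.** We replace incoherence by a combinatorial parameter, the strength.

- We recover every matrix of strength $K\gtrsim\sqrt{n/p}+(\log n)/p$ exactly, in polynomial time, for any corruption rate below $1/2$. To our knowledge this is the first exact recovery theorem for RPCA with a constant fraction of errors and no metric assumption on $M$.
- With only a rank bound, we recover all but $O\big(r(\sqrt{n/p}+(\log n)/p)\big)$ rows and columns, simultaneously for all matrices.
- The term $(\log n)/p$ is statistically necessary. At $p=1$ the term $\sqrt n$ is computationally necessary under the planted clique conjecture.

We borrow the plan of recovering most rows and columns first from [12], the log-determinant surrogate from [15], and the halving of high-leverage coordinates from [16]. Downweighting by scores read from a convex program resembles filtering in robust statistics [17]. The new ingredients are an $\ell_1$ inequality that holds under all rescalings at once, and an amortized analysis of the errors that the algorithm cannot see.

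**Notation.** A *line* is a row or a column. $A_i$ is the $i$th row of $A$, $\|A\|_1$ is the entrywise $\ell_1$ norm, and $\|A\|$ is the operator norm. $I_D$ is the coordinate projection onto $D$. A factorization $W=AB^T$ is *balanced* if it splits the singular values of $W$ evenly. The *leverage scores* of a subspace $L$ are the diagonal entries of its orthogonal projector, and $\tau_L(D)$ is their sum over $D$. A rational matrix has *bit length* $\ell$ if all numerators and denominators are at most $2^\ell$ in absolute value. We write
$$\gamma=1-2\eta,\qquad b=\sqrt{pn}+\log n,$$
and let $V$ be the row space of $M$. Constants may depend on $\eta$ unless they are called absolute. All proofs appear in the supplement.

## 2 Strength replaces incoherence

The matrix $M$ has **strength** $K$ if its rows contain $K$ disjoint bases of the row space and its columns contain $K$ disjoint bases of the column space.

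A subspace is **$\theta$-spread** if, for each coordinate set $D$, its vectors supported in $D$ form a space of dimension at most $\theta|D|$. By Edmonds' base packing theorem [18], $M$ has strength $K$ exactly when its row and column spaces are $1/K$-spread.

**Theorem 1.** *Fix $\eta<1/2$. There are a constant $C_\eta$ and a randomized algorithm with the following property. Let $M$ be any rational matrix of bit length $\ell$ and strength*
$$K\ \ge\ C_\eta\Big(\sqrt{\frac np}+\frac{\log n}{p}\Big).\tag{1}$$
*Given $p$, $\ell$, $\Omega$ and $\mathcal P_\Omega(M_e)$, the algorithm runs in time polynomial in $n$ and $\ell$. It returns $M$ with probability at least $1-n^{-10}$, for every adversary.*

The algorithm needs neither $r$ nor $K$. For square matrices the theorem has the following consequences.

- **Incoherent matrices.** Leverage scores at most $\theta$ make a subspace $\theta$-spread, so we may take $K=\lfloor n_1/(\nu r)\rfloor$. For $p=1$, condition (1) becomes $(\nu r)^2\lesssim n$, with no logarithm.
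- **Matrices in general position.** If any $r$ rows and any $r$ columns are independent, then $K=\lfloor n_1/r\rfloor$. Every such matrix is recovered from $O(nr(r+\log n))$ samples. An example is $M_{ij}=(1+2^{i+j})^{r-1}$ with $r\ge2$, whose last row has leverage score at least $3/4$.

Theorem 1 does not contain the result of [4], which allows ranks beyond $\sqrt n$ under joint incoherence.

If the strength is small, most of the matrix can still be recovered.

**Theorem 2.** *With probability at least $1-n^{-10}$ over $(\Omega,\Gamma)$, the following holds for all $r$, all rational $M$ of rank at most $r$ and all corruptions. A deterministic polynomial-time algorithm, given the inputs above and $r$, returns a matrix equal to $M$ outside $C_\eta rb/p$ lines.*

The next theorem gives the limits of recovery.

**Theorem 3.**

1. *Let $K$ be the largest strength of $M$. If $p\le 1/(2K+2)$, then with probability at least $1/2$ another matrix of rank at most $r$ agrees with $M$ on $\Omega$.*
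2. *Let $n_1=n_2$ be a multiple of $K$. If $p\le1/2$ and $pK\le\frac14\log n$, no estimator recovers every matrix of strength $K$ with probability above $1/2+o(1)$, even without corruption.*
3. *Let $p=1$ and $\eta=1/3$. A polynomial-time algorithm recovering every matrix of strength $K$, where $K\to\infty$, finds a planted clique of size $3K$ in $G(n,1/2)$.*

The planted clique conjecture says that cliques of size $o(\sqrt n)$ cannot be found in polynomial time. Part 3 adapts the reduction of Chen [7].

## 3 An $\ell_1$ inequality that survives rescaling

Put $\xi_{ij}=1$ on $\Omega\setminus\Gamma$, $\xi_{ij}=-1$ on $\Gamma$, and $\xi_{ij}=0$ elsewhere. Then $\mathbb E\xi_{ij}=\gamma p$. Moving from $M$ to $M+E$ raises the observed $\ell_1$ loss by at least $\sum\xi_{ij}|E_{ij}|$, whatever the adversary does.

We will use an approximate row space whose scaling depends on the data. Let $J_0$ be a set of columns. A subspace $L\subset\mathbb R^{J_0}$ is **$(d,D_0)$-close** to $V$ if $L$ and $V$ have subspaces of codimension at most $d$ whose restrictions to $J_0\setminus D_0$ coincide.

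Given $\mu>0$, a subspace is **$m$-admissible** if its leverage scores are at most $\mu$ and it is a coordinate rescaling of a subspace that is $(\mu m,D_0)$-close to $V$, with $|D_0|\le m$. We pad vectors with zeros outside $J_0$.

**Theorem 4.** *There are constants $C_0,c_0$ such that the following holds. Fix $\mu\le c_0p/b$ and a subspace $V$ of dimension at most $\mu n$. With probability at least $1-n^{-18}$,*
$$\sum_{ij}\xi_{ij}|E_{ij}|\ \ge\ \frac{\gamma p}{2}\|E\|_1-C_0b\Big(\|W\|_*+m\sqrt\mu\,\max_i\|Z_i\|\Big)\tag{2}$$
*for all integers $m\in[1/\mu,n^2]$ and all $E=Z+W$ such that the rows of $Z$ lie in an $m$-admissible subspace.*

A union bound over scalings would lose a logarithm and depend on $\ell$. We avoid it by normalizing each column, which reduces the count to the VC dimension of halfspaces.

## 4 Toward exact recovery: learning the scaling

Let $\omega$ be a small absolute constant and let $0<\varepsilon\le\omega^2$. For an integer $m$, set
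$$a=\frac{40}{\sqrt\omega},\quad \lambda=40aC_0b,\quad \beta=c(\varepsilon,\eta)\frac pb,\quad \alpha=\varepsilon\beta,\quad \mu=\varepsilon\alpha,\quad k=\alpha m,$$
where $c(\varepsilon,\eta)$ is sufficiently small. Note that $m\sqrt{\mu\beta}=k$ and $\mu m=\varepsilon k$.

The algorithm works on all rows and on the columns $J_0$, and is given a rational subspace $L\subset\mathbb R^{J_0}$. It maintains an estimate $X$, a scale $t$, and an integer $x_v\ge0$ and a counter for each line $v$.

A tilde denotes the current scaling, so $\tilde X_{ij}=t\,2^{-x_i-x_j}X_{ij}$. To *halve* line $v$ is to increase $x_v$ by one. Let $\Pi$ be the projector onto $\tilde L^\perp$, and define
$$\mathcal T=\{Z:\ Z_i\in\tilde L,\ \|Z_i\|^2\le a^2\beta\ \text{for all }i,\ \ \|Z\|_F^2\le a^2k\}.$$

For a matrix $Y$ with singular triples $(\sigma_s,u_s,v_s)$, the *load* of row $i$ is $\sum_su_s(i)^2\sigma_s/(1+\sigma_s)$. The load of a column is defined likewise.

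Start with $X=0$, $x=0$, zero counters, and $t=k/(200n^22^\ell)$. Then perform $N$ rounds of the following steps, where $N$ is a sufficiently large polynomial in the input size.

1. **Balance.** While some column has leverage score above $\mu$ in $\tilde L$, halve it.
2. **Fit.** Solve
$$\operatorname*{minimize}_{Z\in\mathcal T,\ W}\ \ \|\mathcal P_\Omega(\tilde M_e-\tilde X-Z-W)\|_1+\lambda\|W\|_*.\tag{3}$$
Let $G$ be a dual solution, let $W=AB^T$ be balanced, and put $F=\lambda\|W\|_*+\langle G,Z\rangle$. If $F>\lambda k$, *reject* the fit as follows. Add to the counters of rows $i$ and columns $j$ the scores
$$\pi_i=\frac{\lambda\|A_i\|^2+\langle G_i,Z_i\rangle}{F},\qquad \pi_j=\frac{\lambda\|B_j\|^2}{F}.$$
Halve each line whose counter has reached one, subtract one from that counter, and return to step 1.
3. **Flatten.** Add $Z+W$ to $\tilde X$. As long as possible, halve a line whose load in $\tilde X\Pi$ exceeds $4\alpha$, or undo a halving made in this step on a line whose load is below $\alpha/4$.
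4. **Truncate.** Subtract from $\tilde X$ the part of $\tilde X\Pi$ with singular values at most $4$. Then double $t$.

Finally, round the entries of $X$ to the nearest rationals of bit length $\ell$, and *mark* the lines with $x_v>N/3$.

The dual solution in step 2 is supported on $\Omega$, where it is a subgradient of the $\ell_1$ loss at the residual. It satisfies $\|G\|\le\lambda$ and $\langle G,W\rangle=\lambda\|W\|_*$, and $Z$ maximizes $\langle G,\cdot\rangle$ over $\mathcal T$. Zeroing a row preserves $\mathcal T$, so $\langle G_i,Z_i\rangle\ge0$. Hence the scores lie in $[0,1]$ and sum to at most $2$.

**Theorem 5.** *Let $m\ge1/\mu$. Suppose $L$ is $\mu/8$-spread and $(\mu m,D_0)$-close to $V$, for an unknown set $D_0$ with $|D_0|\le\omega m$. Suppose (2) holds with this $m$ for every rescaling of $L$ with leverage scores at most $\mu$. Then the algorithm runs in polynomial time and marks $O(m)$ lines. On the columns $J_0$, its output equals $M$ outside the marked lines, $D_0$, and $O(\varepsilon m)$ further lines. The implied constants are absolute.*

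The algorithm can lose track of a few lines without noticing, and their scaled errors then grow from round to round. The proof charges these lines a debt. Each round adds $O(k)$ to the debt, and each rejected fit repays $\Omega(\alpha)$ on average.

## 5 Application to robust PCA

Taking $L=\{0\}$ in Theorem 5 gives Theorem 2. For Theorem 1 we use the current estimate to build $L$, and then solve for every row again.

**Theorem 6.** *Fix $\delta>0$ and assume (1) with a constant depending on $\delta$ and $\eta$. With probability at least $1-2n^{-18}$, a deterministic polynomial-time algorithm returns a matrix equal to $M$ outside $\delta K$ lines.*

At that point no direction of $M$ has been lost, and robust regression repairs the remaining lines.

**Theorem 7.** *There is a constant $\delta>0$ such that the following holds under (1). With probability at least $1-n^{-12}$, a randomized polynomial-time algorithm recovers $M$ from the data and from any matrix of bit length $\ell$ that equals $M$ outside $\delta K$ lines. That matrix may depend on the data.*

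Theorem 1 follows from Theorems 6 and 7. A matrix of strength $K$ also has every smaller strength, so the algorithm may take $K$ to be the least integer satisfying (1). A polynomial time limit handles the exceptional event.

## 6 Conclusion

Exact recovery from missing and grossly corrupted entries is tractable under a purely combinatorial condition. At full observation, that condition is the best possible in terms of strength unless planted cliques of size $o(\sqrt n)$ can be found efficiently.

Three questions remain. We have not proved that $\sqrt{n/p}$ is computationally necessary when $p\to0$. Our running time is a large polynomial, and we report no experiments. Finally, we do not establish global optimality for the particular PALM and ADMM iterations of [1]; see [19] for error bounds and convergence to critical points.

---

# Supplement

## A Preliminaries

We may assume that $n$ exceeds any fixed constant, since otherwise Theorems 1 and 2 are vacuous. Observed values of bit length above $\ell$ are corrupted, and we replace them by zero.

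We use symmetrization, the contraction principle, Dudley's entropy integral and the following facts.

- **Talagrand's inequality** [20]. Let $\mathcal Z$ be the supremum of the absolute values of a family of sums of independent centered terms. Suppose each term is bounded by $u$ and each sum has variance at most $v$. Then $\mathcal Z\le2\mathbb E\mathcal Z+O(\sqrt{v\log n}+u\log n)$ with probability at least $1-n^{-21}$.
- **VC covering** [20]. A class of sets of VC dimension $d$ has an $\epsilon$-net of size $(2/\epsilon)^{O(d)}$ in $L_1$ of any probability measure, for $\epsilon\le1$.
- **Sparse random matrices** [21]. If $\Psi$ has independent random signs on $\Omega$ and zeros elsewhere, then $\mathbb E\|\Psi\|=O(b)$.

A *contraction off $D$* is a diagonal matrix with entries in $[0,1]$ that equal one outside $D$.

**Lemma 1.** *Let $L$ be a subspace and $H$ a contraction off $D$.*

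*(a) If $H$ is invertible, then $\tau_{LH}(D)\le\tau_L(D)$.*

*(b) Suppose $\tau_L(D)\le\tau$ and the rows of $E$ lie in the sum of $LH$ and a $d$-dimensional space. Then $E=Z+W$, where $Z_i\in L$, $\|Z_i\|\le\sqrt2\|E_i\|$ and $\|W\|_*\le3\|E\|_F\sqrt{\tau+d}$.*

*(c) Let $L$ be $\theta$-spread, with a basis given by the columns of an integer matrix $A$. Suppose its coordinates are halved $q$ times in all, and $q'$ of these halvings act on a coordinate of current leverage score above $8\theta$. Then $q'\le q/4+\log\det(A^TA)/(6\theta)$.*

*Proof.* (a) The leverage score of $j$ is $\max_{z\in L}z_j^2/\|z\|^2$. It cannot decrease when $j\notin D$, and the scores sum to $\dim L$.

(b) The quadratic form $\|zI_D\|^2$ has trace at most $\tau$ on $L$. So on a subspace $L_1$ of codimension at most $2\tau$ it is at most $\|z\|^2/2$. Write the projection of $E_i$ onto $L_1H$ as $Z_iH$ with $Z_i\in L_1$. Then $\|Z_i\|\le\sqrt2\|E_i\|$. The matrix $E-ZH$ has rank at most $2\tau+d$ and Frobenius norm at most $\|E\|_F$. Also $\|Z(I-H)\|_*\le\|Z\|_F\sqrt\tau$. Adding the two nuclear norm bounds gives the claim.

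(c) Each of the $q'$ halvings multiplies the Gram determinant by at most $1-6\theta$, and the others do not increase it. Let coordinate $j$ be halved $x_j$ times. Choose a basis of the rows of $A$ greedily, in increasing order of $x_j$. By spreadness it contains at most $\theta|\{j:x_j\ge s\}|$ indices with $x_j\ge s$. So its exponents sum to at most $\theta q$. By Cauchy–Binet the final determinant is at least $4^{-\theta q}$. Therefore $6\theta q'\le\log\det(A^TA)+\theta q\log4$. ∎

In particular, a rational $\theta$-spread subspace can be rescaled in polynomial time to have leverage scores at most $8\theta$.

Define the log-determinant surrogate $g(Y)=\sum_s\log(1+\sigma_s(Y))$. It does not increase when $Y$ is multiplied by a matrix of operator norm at most one. By Mirsky's inequality, $g(Y+W)\le g(Y)+\|W\|_*$.

**Lemma 2.** *Multiplying a line of load $l$ by $c>0$ increases $g$ by at most $(c^2-1)l/2$.*

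*Proof.* Let $AB^T$ have compact SVD $U_1\Sigma V_1^T$. Then $I+\Sigma=[I,U_1^TA][I,V_1^TB]^T$. Cauchy–Binet and Cauchy–Schwarz give
$$g(AB^T)\le\tfrac12\log\det(I+A^TA)+\tfrac12\log\det(I+B^TB),$$
with equality for balanced factors. For those factors, the load of row $i$ is $A_i(I+A^TA)^{-1}A_i^T$. Scaling $A_i$ by $c$ therefore multiplies the first determinant by $1+(c^2-1)l$. ∎

## B Proof of Theorem 4

Fix $m$, and let $\Psi$ be the signed mask from Section A.

**Step 1: all rescalings of $V$.** Let $\mathcal S$ be the set of matrices that have at most $m$ nonzero rows, all lying in $V\operatorname{diag}(w)$ for some real vector $w$. Put $d=n+m\dim V$, so that $d\le2\mu mn$.

Condition on $\Omega$. We claim that the matrices of unit Frobenius norm in $\mathcal P_\Omega(\mathcal S)$ have an $\epsilon$-net of size $(2/\epsilon)^{O(d)}$.

There are at most $2^n$ choices of nonzero rows, so fix one. Each member of $\mathcal S$ is then $A\bar V^T\operatorname{diag}(w)$, where $\bar V$ is a basis matrix of $V$ and $A$ has at most $m\dim V$ entries. Let $f_j(A)$ be the masked $j$th column of $A\bar V^T$, which is linear in $A$. Let $u_j(A)$ be its normalization, with $u_j(A)=0$ if $f_j(A)=0$. A unit matrix in our set has columns $y_ju_j(A)$ for a unit vector $y$.

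Take a net of size $(3/\epsilon)^n$ for $y$, and fix $y$ in it. Draw $j$ with probability $y_j^2$, and draw a standard Gaussian vector $z$. Two unit vectors at angle $\phi$ have squared distance at most $2\phi$, and $z$ separates them with probability $\phi/\pi$. Hence
$$\sum_jy_j^2\|u_j(A)-u_j(A')\|^2\le2\pi\,\mathbb P\big(\mathbf 1\{z^Tf_j(A)>0\}\ne\mathbf 1\{z^Tf_j(A')>0\}\big).$$
This also holds when some $u_j$ vanish. As $A$ varies, the events $\{z^Tf_j(A)>0\}$ are halfspaces in dimension at most $m\dim V$. The VC covering bound proves the claim.

Now let $\mathcal S_1\subset\mathcal S$ consist of the matrices with $\|Z\|_F^2\le m$ and entries at most $\sqrt\mu$ in absolute value. Set
$$\rho=\mathbb E\sup_{\mathcal S_1}|\langle\Psi,Z\rangle|,\qquad s^2=\mathbb E\sup_{\mathcal S_1}\|\mathcal P_\Omega Z\|_F^2.$$
Dudley's integral gives $\rho=O(s\sqrt d)$. Symmetrization and contraction give $s^2\le pm+8\sqrt\mu\,\rho$. Since $\mu n\le b$,
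$$\rho=O\big(\sqrt{dpm}+d\sqrt\mu\big)=O(bm\sqrt\mu).$$

**Step 2: admissible subspaces.** Let $P$ project onto an admissible subspace. Let $I^*$ index the $m$ largest values of $\|\Psi_iP\|$, or all rows if $m>n_1$, and let $\Lambda$ be the sum of those values. Then $\Lambda=\langle\Psi,Z\rangle$ for some $Z=ZP$ with at most $m$ nonzero rows, each of norm at most one.

Let $P_0$ project onto the subspace of codimension at most $\mu m$ given by closeness. Write
$$Z=ZP_0I_{D_0^c}+ZP_0I_{D_0}+Z(P-P_0).$$
The first term is in $\mathcal S_1$. Each of the others has nuclear norm at most $\sqrt m\sqrt{\mu m}$. Thus $\mathbb E\sup\Lambda=O(bm\sqrt\mu)$, where the supremum is over all admissible subspaces.

For $E=Z'+W$ with $Z'=Z'P$, we have
$$E=I_{I^*}Z'+(I-I_{I^*})EP+\big(W-(I-I_{I^*})WP\big).$$
For $i\notin I^*$, the entries of $\Psi_iP$ are at most $\sqrt\mu\,\Lambda/m$ in absolute value. Therefore
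$$|\langle\Psi,E\rangle|\le\Lambda\max_i\|Z'_i\|+\frac{\sqrt\mu\,\Lambda}{m}\|E\|_1+2\|\Psi\|\,\|W\|_*.\tag{4}$$

**Step 3: concentration.** Put $y_0=2C_0b/(\gamma p)$, and choose $c_0$ so that $\mu y_0\le1$. Consider all $E=Z+W$ as in the theorem with
$$\|W\|_*+m\sqrt\mu\max_i\|Z_i\|\le1,\qquad\|E\|_1\le y_0.$$
Let $\mathcal Z$ be the supremum of $|\sum(\xi_{ij}-\gamma p)|E_{ij}||$ over these matrices.

Symmetrization, contraction and (4) give $\mathbb E\mathcal Z=O(b)$. The entries of $E$ are at most one in absolute value, so each sum has variance at most $py_0$. Talagrand's inequality gives $\mathcal Z=O\big((1+\sqrt{C_0/\gamma})\,b\big)$, which is at most $C_0b$ when $C_0$ is large.

A general $E$ enters this class after division by the larger of $\|W\|_*+m\sqrt\mu\max_i\|Z_i\|$ and $\|E\|_1/y_0$. This yields (2). A union bound over $m$ finishes the proof. ∎

## C Proof of Theorem 5

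All matrices are restricted to the columns $J_0$. The constants in $O(\cdot)$ are absolute and do not depend on $\omega$ or $\varepsilon$. We first assume exact computation.

### C.1 Witnesses and debt

Let $R$ be a matrix in the current scaling. For integers $y_v\ge0$, let $R^y$ have entries $2^{-y_i-y_j}R_{ij}$, and let $\tilde L^y$ be $\tilde L$ scaled in the same way. A **witness** for $R$ is a vector $y$ together with a decomposition
$$R^y=\hat Z+\hat A\hat B^T,\qquad \hat Z_i\in\tilde L^y.$$
We use the following terms.

- The **cost** of the witness is $\omega\|\hat Z\|_F^2+\|\hat A\|_F^2+\|\hat B\|_F^2$.
- The **mass** of a line is $\omega$ times its squared norm in $\hat Z$, plus the squared norm of its row in $\hat A$ or $\hat B$.
- The **price** of a line is $\alpha$ for columns in $D_0$ and $\beta$ for all other lines.
- The **debt** is $\sum_v\operatorname{price}(v)\,y_v$. Line $v$ is *indebted* if $y_v>0$.

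When the algorithm halves line $v$, we update the witness. If $y_v>0$ we decrease $y_v$ by one, which lowers the debt by at least $\alpha$. Otherwise we halve that line in the decomposition. Neither the cost nor any mass increases.

**Invariant.** At the start of each round, $\operatorname{rank}(\tilde X\Pi)\le k$, and $R=\tilde M-\tilde X$ has a witness with

- cost at most $k/100$,
- $\omega\|\hat Z_i\|^2\le8\beta$ for all $i$, and
- $O(\varepsilon m)$ indebted lines outside $D_0$, and hence at most $m$ in total.

The invariant holds initially with $y=0$ and $\hat Z=0$. Steps 1 and 2 preserve it.

We will also use a sign property. Let $E$ be obtained from the true residual $R-Z-W$ of a fit by multiplying lines by numbers in $[0,1]$. On $\Omega\setminus\Gamma$ the observed and true residuals agree, and $|G_{ij}|\le1$ everywhere. Hence
$$\langle G,E\rangle\ge\sum\xi_{ij}|E_{ij}|.\tag{5}$$

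### C.2 A rejected fit points at the debt

**Lemma 3.** *If a fit is rejected, the indebted lines have total score $\bar\pi\ge1/25$.*

*Proof.* Let $S$ and $T$ be the rows and columns that are not indebted. Then $\tau_{\tilde L}(T^c)\le\mu m=\varepsilon k$. Apply Lemma 1(b) to $I_S\hat ZI_T$. By the invariant,
$$I_SRI_T=Z^*+W^*,\qquad 10Z^*\in\mathcal T,\qquad\|W^*\|_*\le\frac k{200}+3\sqrt{\frac k{100\omega}}\sqrt{\varepsilon k}\le\frac k{10}.$$
Since $F>\lambda k$, it follows that $\langle G,I_SRI_T\rangle\le F/5$.

Next, $\|ZI_{T^c}\|_*\le a\sqrt k\sqrt{\varepsilon k}\le k/10$. Also
$$\lambda\|W-I_SWI_T\|_*\le\lambda\big(\|I_{S^c}A\|_F\|B\|_F+\|A\|_F\|I_{T^c}B\|_F\big)\le2F\sqrt{\bar\pi}.$$
These two bounds give
$$\langle G,I_S(Z+W)I_T\rangle\ge F\big(\tfrac9{10}-\bar\pi-2\sqrt{\bar\pi}\big).$$

Finally, $E=I_S(R-Z-W)I_T$ is the sum of $Z^*-I_SZ$ and a matrix of nuclear norm at most $2F/\lambda$. The rows of $Z^*-I_SZ$ lie in $\tilde L$ and have norm at most $2a\sqrt\beta$. By (5) and (2),
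$$\langle G,E\rangle\ge-C_0b\,(2F/\lambda+2ak)\ge-F/10.$$
Combining the three estimates gives $\bar\pi+2\sqrt{\bar\pi}\ge3/5$. ∎

### C.3 An accepted fit restores the invariant

Let $L^\circ$ and $\mathcal T^\circ$ denote $\tilde L$ and $\mathcal T$ at the accepted fit. Then $\|W\|_*\le k$, and $\langle G,Z'\rangle\le\lambda k$ for all $Z'\in\mathcal T^\circ$.

**Step 3 ends.** When a column is rescaled, the new $\tilde X\Pi$ is the rescaled old one multiplied by the new projector. So Lemma 2 applies to rows and columns alike. Each move of step 3 lowers
$$g(\tilde X\Pi)+\alpha\log2\sum_vx_v\tag{6}$$
by at least $\alpha/4$, so the step terminates.

From now on, use the scaling at the end of step 3 and put $Y=\tilde X\Pi$. This matrix is a sum of a matrix of rank at most $k$ and a matrix of nuclear norm at most $k$. Thus $\sum_s\sigma_s(Y)/(1+\sigma_s(Y))\le2k$. Every line has load at most $4\alpha$. Lines with a net halving in step 3 have load at least $\alpha/4$, so there are at most $16m$ of them.

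For $s\in\{1,4\}$, let $Y_s$ be the part of $Y$ with singular values at most $s$, and let $d_s=\operatorname{rank}(Y-Y_s)$. Then $d_1\le4k$ and $\|Y_s\|_F^2=O(k)$. The balanced factors of $Y_s$ have squared row norms $O(\alpha)$ and squared Frobenius norms $O(k)$. Put
$$E=\tilde M-\tilde X,\qquad R_s=E+Y_s.$$
Thus $R_4$ is the residual after truncation.

**A best witness.** Choose a witness $(y,\hat Z,\hat A,\hat B)$ for $R_1$ that minimizes cost plus debt. The minimum exists, because only finitely many $y$ compete and the cost is coercive.

The old witness, with $Z$, $W$ and $Y_1$ absorbed into it, is a witness for $R_1$ of cost $O(k)$. So the new debt exceeds the old by at most $O(k)$.

Let $\kappa$ be the new cost and put $\bar\kappa=\kappa+k$. Increasing $y_v$ by one shows that every mass is at most $\frac43\operatorname{price}(v)$. Decreasing $y_v$ by one shows that an indebted line has mass at least $\frac13\operatorname{price}(v)$. The masses sum to at most $2\kappa$. Hence at most $6\kappa/\beta$ lines outside $D_0$ are indebted.

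Let $D_1$ consist of $D_0$, the indebted columns, and the columns with a net halving in step 3. Then $\mu|D_1|=O(\varepsilon\bar\kappa)$. Let $J'$ be the set of columns with leverage score above $\beta$ in $\tilde L^y$. Lemma 1(a) gives $\beta|J'|\le\mu(|D_1|+|J'|)$, so $\beta|J'|=O(\varepsilon\bar\kappa)$. Put $J=D_0\cup J'$ and $D=D_1\cup J'$. Using Lemma 1(a) again,
$$\tau_{L^\circ}(D),\ \tau_{\tilde L}(D),\ \tau_{\tilde L^y}(D)=O(\varepsilon\bar\kappa),\qquad\sum_{j\in J}\operatorname{price}(j)=O(\omega\bar\kappa).\tag{7}$$

**The error is small off $J$.** Let
$$\hat E=E^yI_{J^c}=(\hat Z+\hat A\hat B^T-Y_1^y)I_{J^c}.$$
The bounds on masses and leverage scores show that its entries are $O(\beta/\sqrt\omega)$.

Apply Lemma 1(b) to $\hat ZI_{J^c}$, with base space $L^\circ$ and exceptional set $D$. It gives $\hat E=Z'+W'$ with $Z'\in(\bar\kappa/k)\mathcal T^\circ$ and $\|W'\|_*=O(\bar\kappa)$. By (2) and (5),
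$$\frac{\gamma p}2\|\hat E\|_1\le\langle G,\hat E\rangle+O(C_0ba\bar\kappa)=O(\lambda\bar\kappa).$$
Multiply this by the entry bound. If $c(\varepsilon,\eta)$ is small enough, we obtain
$$\|\hat E\|_F^2\le\varepsilon\bar\kappa.\tag{8}$$

**A cheaper decomposition.** We claim that for $s\in\{1,4\}$, the matrix $R_s$ has a witness with the same $y$ and cost
$$O\big(\sqrt{\bar\kappa d_s}+\sqrt\omega\,\bar\kappa\big).\tag{9}$$

First consider the columns outside $J$. By (8), the matrix $R_s^yI_{J^c}=\hat E+Y_s^yI_{J^c}$ has squared Frobenius norm $O(\bar\kappa)$. The rows of $\tilde X-Y_s$ lie in $\tilde L$ plus a space of dimension $d_s$. Outside $D_0$, closeness puts the rows of $\tilde M$ in the restriction of $\tilde L$ plus a space of dimension at most $\varepsilon k$.

So Lemma 1(b), with base space $\tilde L^y$, applies. It splits $R_s^yI_{J^c}$ into two parts. One has rows in $\tilde L^y$ and costs $O(\omega\bar\kappa)$. The other has nuclear norm $O\big(\sqrt{\bar\kappa(d_s+\varepsilon\bar\kappa)}\big)$.

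On the remaining columns,
$$R_s^yI_J=\big(\hat Z+\hat A\hat B^T+(Y_s-Y_1)^y\big)I_J.$$
By (7), the three terms have nuclear norms
$$O\big(\sqrt{\bar\kappa/\omega}\,\sqrt{\varepsilon\bar\kappa}\big),\qquad O\big(\sqrt{\bar\kappa}\,\sqrt{\omega\bar\kappa}\big),\qquad O\big(\sqrt k\,\sqrt{\alpha|J|}\big).$$
Each is $O(\sqrt\omega\,\bar\kappa)$. This proves (9).

For $s=1$, minimality and (9) give $\kappa=O(\sqrt{\bar\kappa k}+\sqrt\omega\,\bar\kappa)$. Since $\omega$ is small, $\bar\kappa=O(k)$.

**Few singular values survive truncation.** We show that $d_4=O(\omega k)$. Let $S$ and $T$ omit the indebted lines and $J$. This omits $O(\omega m)$ lines. Let $Q$ project onto the orthogonal complement of $\tilde L+\mathbb R^{T^c}$.

Write the compact SVD of $Y-Y_1$ as $U_1\Sigma V_1^T$. The rows of $U_1$ and $V_1$ have squared norms at most $8\alpha$. So $\|I_{S^c}U_1\|_F^2$ and $\|I_{T^c}V_1\|_F^2$ are $O(\omega k)$.

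The matrix $\Pi-Q$ projects onto the range of $\Pi I_{T^c}\Pi$. The nonzero eigenvalues of the latter are those of $I_{T^c}\Pi I_{T^c}$, and at most $2\tau_{\tilde L}(T^c)$ of them are below $1/2$. Since $\Pi V_1=V_1$,
$$\|(I-Q)V_1\|_F^2\le2\|I_{T^c}V_1\|_F^2+2\tau_{\tilde L}(T^c)=O(\omega k).$$
Thus both $I_SU_1$ and $QV_1$ have all but $O(\omega k)$ singular values at least $1/\sqrt2$. Each therefore has a left inverse of norm at most $\sqrt2$, up to an error of rank $O(\omega k)$.

On the other hand,
$$I_SU_1\Sigma V_1^TQ=I_S\tilde MQ-I_SEQ-I_SY_1Q.$$
The first term on the right has rank at most $\varepsilon k$. The second has squared Frobenius norm $O(\varepsilon k)$ by (8). The third has operator norm at most one. So the left side has $O(\varepsilon k)$ singular values above $2$. Applying the two approximate inverses shows that $\Sigma$ has $O(\omega k)$ entries above $4$, as claimed.

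**The next round.** By (9), $R_4$ now has a witness of cost $O(\sqrt\omega\,k)$. While some row has $\omega\|\hat Z_i\|^2>2\beta$, increase $y_i$ by one. Each increase lowers the cost by at least $3\beta/2$. So this adds $O(\varepsilon m)$ indebted rows and $O(k)$ debt.

Doubling $t$ multiplies the cost and each $\|\hat Z_i\|^2$ by at most four. For small $\omega$, the invariant is restored. The debt has increased by $O(k)$ in this round.

### C.4 Counting the halvings

All bounds below also hold for partial runs, so they prove termination.

*Step 2.* The total debt created is $O(Nk)$. Hence indebted lines are halved $O(Nm)$ times. Within a round, the score that a line collects while indebted is at most one plus the number of its halvings while indebted. At most $m$ lines are indebted at the start of a round. By Lemma 3 there are $O(Nm)$ rejections. The scores of each rejection sum to at most $2$, so step 2 makes $O(Nm)$ halvings.

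*Step 3.* In each round, $g(\tilde X\Pi)$ rises by at most $k$ when $W$ is added, and by at most $k\log2$ when $t$ is doubled. Steps 1 and 2 and the truncation do not increase it. The moves of step 3 lower (6). So step 3 makes $O(Nm)$ moves, and hence $O(Nm)$ net halvings.

*Step 1.* Apply Lemma 1(c) with $\theta=\mu/8$. Step 1 accounts for at most a quarter of all halvings, plus a polynomial in the input size. We take $N$ larger than this polynomial.

Therefore $\sum_vx_v=O(Nm)$, and $O(m)$ lines are marked.

Consider an entry whose row and column are neither marked nor indebted at the end. By the invariant its scaled error is polynomially bounded. Its true error is therefore at most $\operatorname{poly}(n)\,2^{\ell-N/3}$, which is below $2^{-2\ell-1}$ for large $N$. Rounding by continued fractions returns the exact entry of $M$.

### C.5 Finite precision

The exponents $x_v$ and the value $g(\tilde X\Pi)$ are polynomially bounded. Each round adds an element of $\mathcal T$ and two matrices of polynomially bounded norm. So all iterates have norm at most $2^{\operatorname{poly}(n,\ell)}$, where we include the size of $L$ in the polynomial.

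The ellipsoid method [22] solves (3) and its dual to an exponentially small gap in polynomial time. The gap is a sum of three nonnegative terms, which measure the failure of (5), of $\langle G,W\rangle=\lambda\|W\|_*$, and of the maximality of $Z$. The estimates above have slack for errors of this size.

Parameters, scores, loads and singular value decompositions likewise need only polynomially many bits. We store $X$ as a rational matrix with rows in $L$ plus a product of rational factors of width at most $k$. We round the coefficients after each truncation, and absorb the rounding error into $Y_4$. This keeps the rank bound exact and the bit lengths polynomial. ∎

**Proof of Theorem 2.** Apply Theorem 4 with $V=\{0\}$. The resulting event does not involve $M$. The space $L=\{0\}$ is $(r,\emptyset)$-close to every row space of dimension at most $r$. Apply Theorem 5 with $m=\lceil r/\mu\rceil$ and $\varepsilon=\omega^2$. If $m>n$, the claim is trivial. ∎

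## D Proof of Theorem 6

We use two facts about rank.

First, deleting $s$ lines lowers the rank of $M$ by at most $s/K$. This follows from the disjoint bases and Sylvester's rank inequality.

Second, for a rational matrix $X$ and weights $\theta_1,\theta_2$, the function
$$\operatorname{rank}X[S,T]+\theta_1|S^c|+\theta_2|T^c|\tag{10}$$
can be minimized in polynomial time. Indeed, $\operatorname{rank}X[S,T]+|S^c|$ is the rank of a set of columns of $[I\ X]$. So (10) is submodular in $(S^c,T)$, and [22] applies.

At a minimizer, deleting $q$ more rows lowers the rank by at most $\theta_1q$. The same holds for columns with $\theta_2$. In particular the row space of $X[S,T]$ is $\theta_2$-spread.

We fix $\varepsilon$ below, and then take the constant in (1) so large that $\varepsilon\mu K$ exceeds any required constant. Since $r\le n/K\le\mu n$, Theorem 4 applies to $M$ and to $M^T$. Work on these two events.

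**A row phase.** Let $s\ge1/(\varepsilon\mu)$. Suppose $X$ equals $M$ outside a known set $\mathcal O$ of lines, some unknown rows, and at most $h$ unknown columns. Suppose these exceptional lines number at most $s'=O(s)$ in all. The bounds $h$ and $s'$ are known.

Delete $\mathcal O$ and minimize (10) with $\theta_1=2/K$ and $\theta_2=\mu/8$. Let the minimizer delete $s_1$ rows and $s_2$ columns. Deleting the unknown lines would give a value at most $r+2s'/K+\mu h/8$. The rank at the minimizer is at least $r-(s'+s_1+s_2)/K$. Hence
$$\frac{s_1}K+\Big(\frac\mu8-\frac1K\Big)s_2\le\frac{\mu h}8+\frac{3s'}K.$$
In particular $s_2\le2h+\varepsilon s$.

Let $L$ be the row space of $X[S,T]$, let $D_0$ be the unknown columns in $T$, and put $m=\lceil h/\omega+\varepsilon s\rceil$. Consider the rows of $S$ that are not exceptional.

- In $X[S,T]$ they span a subspace of $L$ of codimension at most $2s'/K$.
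- In $M$ they span a subspace of $V$ of codimension at most $(s'+s_1)/K\le\mu h/8+4s'/K$.

Both codimensions are at most $\mu m$, and these rows of $X$ and $M$ agree on $T\setminus D_0$. So $L$ is $(\mu m,D_0)$-close to $V$. It is also $\mu/8$-spread.

Apply Theorem 5 with $J_0=T$, and fill the other columns with zeros. The new estimate has the following exceptional lines.

- **Known:** the columns in $\mathcal O$, and $O(h+\varepsilon s)$ new lines.
- **Unknown:** the old $h$ columns, and $O(\varepsilon(h+\varepsilon s))$ new lines.

The old exceptional rows are no longer exceptional. The implied constants do not depend on $\varepsilon$. A *column phase* is the same operation on the transpose.

**Three phases halve the error.** Suppose $X$ equals $M$ outside $s$ unknown lines.

1. A row phase with $h=s$ leaves $O(s)$ known lines, $O(s)$ unknown columns and $O(\varepsilon s)$ unknown rows.
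2. A column phase, with $h=O(\varepsilon s)$, leaves $O(s)$ known rows and $O(\varepsilon s)$ other exceptional lines.
3. A second row phase, with $h=O(\varepsilon s)$, leaves $O(\varepsilon s)$ exceptional lines in all.

Fix $\varepsilon$ so that the last number is at most $s/2$. Start from $X=0$ and $s=n$, and repeat until $s<1/(\varepsilon\mu)$. This takes $O(\log n)$ phases, and $1/(\varepsilon\mu)\le\delta K$ by (1). Each estimate has bit length $\ell$, so the total time is polynomial. ∎

## E Proof of Theorem 7

We choose a large constant $C_1$, then $\delta'=\min\{\gamma/5,\,1/(4C_1)\}$, then $\delta=\delta'/24$. Finally we take the constant in (1) large.

**The initial factors.** Minimize (10) with $\theta_1=\theta_2=2/K$. The comparison used in Section D shows that at most $3\delta K$ lines are deleted and that $\operatorname{rank}X[S,T]\le r+2\delta$. The part of $X[S,T]$ outside the exceptional lines has rank at least $r-4\delta$. Both ranks therefore equal $r$.

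Factor $X[S,T]$, and let $\hat v_j\in\mathbb Q^r$ be the column factors, with $\hat v_j=0$ outside $T$. Then there is a rank-$r$ factorization $M_{ij}=u_i^Tv_j$ such that $\hat v_j=v_j$ outside a set $D$ of at most $4\delta K$ columns. These true factors have polynomial bit length. We discard any later candidate that exceeds this polynomial bound.

Let $\Omega_i$ be the set of observed columns in row $i$. We use three probabilistic facts, together with their transposes.

**Fact 1: the true row has the most agreements.** With probability at least $1-n^{-18}$, for all $i$ and all nonzero $z\in V$,
$$\sum_{j\in\operatorname{supp}z}\xi_{ij}\ge\gamma pK/2.$$

We count supports, in the spirit of [24]. A support of size $w$ meets each of the $K$ disjoint bases, so $w\ge K$. It meets one of them in at most $w/K$ elements. Thus $z$ lies in one of $K(n+1)^{w/K}$ subspaces of dimension at most $w/K$. Each of these contains at most $(n+1)^{w/K}$ distinct supports, because a zero set is determined by at most $w/K$ of its coordinates.

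For a fixed support, the sum is below $\gamma pw/2$ with probability at most $e^{-c\gamma^2pw}$, by Bernstein's inequality. Since $pK\ge C_\eta\log n$, a union bound proves the fact.

**Fact 2: a small subsample decodes a row.** Keep each column independently with probability $q=C_1\log n/(pK)\le1/2$, and let $J$ be the set of kept columns in $\Omega_i$. Rescale $V|_J$ by the procedure of Lemma 1(c), with $\theta=16/(C_1\log n)$ and a fixed rule for ties. This rescaling depends only on the subspace $V|_J$. We claim that, with probability at least $1-n^{-19}$, $\ell_1$ regression in this scaling returns $u_i$ for all corruptions.

By Lemma 1(c), $V$ has a rescaling with leverage scores at most $8/K$. Take an orthonormal basis in that scaling. The matrix Chernoff bound [25] shows that its Gram matrix on $J$ is at least $(pq/2)I$, except with probability $re^{-pqK/64}$. Then $V|_J$ has dimension $r$ and is $\theta$-spread. So the procedure ends with leverage scores at most $\mu'=8\theta$.

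Condition on $J$. Let $A$ be a basis matrix of the rescaled subspace, with its zero rows removed. We follow Cohen and Peng [23]. The $\ell_1$ Lewis weights of $A$ are positive numbers satisfying
$$w_j^2=A_j\Sigma^{-1}A_j^T,\qquad\Sigma=A^T\operatorname{diag}(w)^{-1}A.$$
Since $A^TA\preceq w_{\max}\Sigma$, we get $w_{\max}^2\le w_{\max}\mu'$. So $w_{\max}\le\mu'$.

For a vector $\psi$ of random signs and $z$ in the range of $A$,
$$\psi^Tz=\sum_jz_j\,\big(w_j^{-1}A_j\Sigma^{-1}A^T\psi\big).$$
Each term in parentheses is a Rademacher sum of variance at most $w_{\max}$. Hence $\mathbb E\sup_{\|z\|_1=1}|\psi^Tz|=O(\sqrt{\mu'\log n})$.

Also, $\|z\|_1=1$ implies $\|z\|_2^2\le\|z\|_\infty\le\sqrt{\mu'}\,\|z\|_2$. So both $\|z\|_2^2$ and $\|z\|_\infty$ are at most $\mu'$. Symmetrization, contraction and Talagrand's inequality now give
$$\sup_{\|z\|_1=1}\Big|\sum_{j\in J}(\xi_{ij}-\gamma)|z_j|\Big|=O(C_1^{-1/2})<\gamma.$$
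Thus $\sum_j\xi_{ij}|z_j|>0$ for all nonzero $z$ in the subspace, and the true row is the unique minimizer.

**Fact 3: few rows see many wrong columns.** With probability at least $1-n^{-18}$, for every set $D$ with $1\le|D|\le4\delta K$, fewer than $|D|/2$ rows satisfy $|\Omega_i\cap D|>\delta'pK$.

Indeed, $s=\lceil|D|/2\rceil$ such rows would contain more than $s\delta'pK$ observations in $D$. This is at least six times the mean, so it has probability at most $2^{-s\delta'pK}$. There are at most $n^{3s}$ choices of the rows and of $D$.

**The repair.** For each row, draw $n^2$ fresh subsamples. Decode each as in Fact 2, using $\hat v_j$ in place of $v_j$. Abandon any decoding that exceeds the polynomial time bound of Lemma 1(c). Among the resulting candidates $u$, keep one that maximizes the number of $j\in\Omega_i$ with $u^T\hat v_j=(M_e)_{ij}$.

Consider a row with $|\Omega_i\cap D|\le\delta'pK$. A fresh subsample avoids $\Omega_i\cap D$ with probability at least
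$$(1-q)^{\delta'pK}\ge n^{-2C_1\delta'}\ge n^{-1/2}.$$
So one of the $n^2$ subsamples avoids it, except with probability $e^{-n}$. By Fact 2, $u_i$ is then a candidate.

By Fact 1, $u_i$ has at least $\gamma pK/2$ more agreements than any other vector when the true $v_j$ are used. Using $\hat v_j$ changes this difference by at most $2\delta'pK<\gamma pK/2$. So $u_i$ is selected.

By Fact 3, fewer than $|D|/2$ row factors are wrong, and none is wrong if $D$ is empty. Now repair the column factors from the row factors in the same way, and alternate. After $O(\log n)$ passes all factors are exact.

At most $n^4$ subsamples are used. They are independent of $(\Omega,\Gamma)$, so Fact 2 holds for all of them by a union bound. The total failure probability is at most $n^{-12}$. ∎

## F Proof of Theorem 3

**Part 1.** By Edmonds' theorem, after transposing if necessary, there is a column set $D$ that supports a subspace of $V$ of dimension $d>|D|/(K+1)$. The first row has on average $p|D|<d/2$ observations in $D$. By Markov's inequality it has fewer than $d$ with probability at least $1/2$. In that case some nonzero vector of $V$ vanishes on all its observed positions. Adding this vector to the first row preserves the data and does not increase the rank.

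**Part 2.** Take a block diagonal matrix of $K\times K$ all-ones blocks, and multiply its rows by independent random signs. It has strength $K$. Each row has no observation in its block with probability $(1-p)^K\ge n^{-1/2}$, independently of the other rows. So with probability $1-o(1)$ some row has no such observation, and the data are independent of its sign.

**Part 3.** Split the vertices into two halves. With probability $1-o(1)$, each half contains at least $K$ clique vertices. Let $M$ be the indicator matrix of the clique edges between the halves. It has rank one and strength $K$.

Take the adjacency matrix between the halves, and keep each one independently with probability $2/3$. An entry is now one with probability $2/3$ inside the clique and with probability $1/3$ outside it. This is $M$ with each entry flipped independently with probability $1/3$. Recovering $M$ reveals the clique. ∎
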